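# Stable Linear Schemes for Background SHAP: The Base 2 Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Background SHAP explains $n$ predictions of a tree ensemble against $m$ background rows. Woodelf-HD computes it at a cost linear in $m+n$, plus a term that grows as $2^D$ with the tree depth $D$. Its authors ask whether this term can be made polynomial, or whether a lower bound forbids it.

We prove such a lower bound, with no complexity assumption, for algorithms that are linear in the background weights and numerically stable in the standard rounding model. This class contains Woodelf-HD, and it permits subtraction, arbitrary real coefficients and unlimited circuit depth. No algorithm in it can stay linear in $m+n$ and replace $2^D$ even by $1.999^D$. At sufficiently large logarithmic depth, none is substantially faster than treating every pair of rows separately.

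We also find the exact exponent of this model for one leaf when $n=m=N$, the depth is between $\log_2N$ and $2.17\log_2N$, and relative error $1/\mathrm{poly}(D)$ is allowed. Our main tool extends Nechiporuk's lower bound from subtraction-free circuits to stable ones.

## 1 Introduction

Background SHAP attributes a prediction to its features by filling in absent features from a background dataset. For an ensemble of $T$ trees with at most $L$ leaves each, the algorithm of Lundberg et al. [3] visits all $nm$ pairs of a *consumer* row, which is to be explained, and a background row. PLTreeSHAP [4] and Woodelf [2] replace $nm$ by $m+n$ and pay a factor $3^D$. Woodelf-HD, due to Wettenstein, Nadel and Boker [1], lowers the cost to
$$O(mTL+nTLD+TL\,2^DD^2).$$
That paper ends by asking for an algorithm linear in $m+n$ and polynomial in $D$, or for a proof that none exists.

At a single leaf, the task amounts to summing over disjoint pairs of sets, a counting form of Orthogonal Vectors (OV). The usual evidence that OV is hard comes from the Strong Exponential Time Hypothesis [5], and recent subexponential satisfiability algorithms have removed that evidence [6]. The OV conjecture itself does not specify a base for the exponential. We therefore look for unconditional bounds.

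### 1.1 Our Contributions

A *linear scheme* maps weights on the background rows to SHAP values, using additions and multiplications by constants. It may depend arbitrarily on the trees and the rows, and the work of finding it is free.

A *$(\zeta,\kappa)$-scheme* has error at most $\zeta$ in exact arithmetic and amplifies rounding errors by at most $\kappa$. Both are measured relative to the total magnitude of the terms in the Shapley formula. We call a scheme *stable* if $\zeta\le1/4$ and $\kappa$ is polynomial in $D$ and $\log(nmTL)$. Woodelf-HD is stable with $\zeta=0$. A *$(\zeta,\kappa)$-table* is the analogous notion for precomputed lookup tables. Section 2 gives the definitions. Logarithms are binary, and $H$ is the binary entropy.

**Theorem 1 (The base 2 is optimal).** *For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that the following holds for all large $D$ and all $T\le2^{D/2}$. There is an instance with $T$ trees, each of depth at most $D$ and with at most $D+1$ leaves, with $m\le2^{\varepsilon D}$ and $2^{(1-\varepsilon)D}\le n\le2^D$, on which:*

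*(a) every $(\frac14,2^{\delta D})$-scheme has size at least $2^{\delta D}\,T(m+n)$;*

*(b) every $(\frac14,2^{\delta D})$-table that uses at most $2^{\delta D}$ lookups per value has at least $T\,2^{(1-\varepsilon)D}$ entries.*

Part (a) rules out stable schemes of size $(m+n+c^D)\,\mathrm{poly}(T,L,D)$ for every $c<2$: choose $\varepsilon$ with $2^{1-\varepsilon}>c$ and take $T=1$. Part (b) shows that the base 2 is also needed for storage, even when the background is small.

To describe greater depths, define
$$\nu(\alpha)=H(\alpha)-\tfrac12H(2\alpha)\quad(0\le\alpha\le\tfrac12),\qquad e(\tau)=2\tau\,\nu^{-1}(1/\tau)\quad(\tau>1).$$
Since $\nu'(\alpha)=\log\frac{2-2\alpha}{1-2\alpha}$, the function $\nu$ is strictly convex and increases from 0 to 1, and $\alpha<\nu(\alpha)<2\alpha$ in the interior. Hence $1<e(\tau)<2$. Moreover, $e(\tau)=\tau-o(\tau-1)$ as $\tau\to1$, and $e(\tau)\to2$ as $\tau\to\infty$.

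**Theorem 2 (The exponent).** *Fix $\tau>1$, and let $n=m=N$ and $D=\lceil\tau\log N\rceil$.*

*(a) For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $N$, some instance with one tree of depth at most $D$ and one nonzero leaf forces every $(\frac14,N^\delta)$-scheme to have size at least $N^{e(\tau)-\varepsilon}$.*

*(b) Suppose $\tau\le1/\nu(1/3)\approx2.178$, and let $\zeta$ be any fixed inverse polynomial in $D$. Every instance of depth at most $D$ has a $(\zeta,\kappa)$-scheme of size $TL\,N^{e(\tau)+o(1)}$, with $\kappa\le\mathrm{poly}(D)+O(\log TL)$.*

| $\tau=D/\log N$ | 1.1 | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| Better of Woodelf-HD and pairwise (exact) | 1.10 | 1.50 | 2 | 2 | 2 |
| Lower bound (exact or approximate) | 1.07 | 1.26 | 1.41 | 1.68 | 1.86 |
| Upper bound (approximate) | 1.07 | 1.26 | 1.41 | – | – |

*Table 1: Exponents of $N$ for stable schemes at one leaf, rounded to two decimals.*

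Finally, the pairwise algorithm becomes nearly optimal in all four size parameters at once.

**Theorem 3 (Deep trees).** *For every $\varepsilon\in(0,1)$ there are $C,\delta>0$ with the following property. Suppose $Z=nmTL$ is large and $L\ge C\log Z$. Then some instance with these parameters and depth at most $C\log Z$ forces every $(\frac14,Z^\delta)$-scheme to have size at least $Z^{1-\varepsilon}$.*

These theorems do not settle the question of [1] for all algorithms. They leave open algorithms that branch on the weights, and algorithms that absorb large cancellations through exact arithmetic or $\Omega(D)$ extra bits. They also say nothing against sampling estimators, whose error is measured against the leaf weights.

**Earlier lower bounds.** Nechiporuk, Mehlhorn and Pippenger [7] showed that a matrix with no large all-ones submatrix is hard for subtraction-free circuits. Chazelle [8] proved storage bounds in a related subtraction-free model. When subtraction is allowed, Morgenstern's bound for bounded coefficients [9] and Ailon's bound for well-conditioned computations [10] are of order $N\log N$. The idea of deriving lower bounds from stability goes back to Miller [11], who treated matrix multiplication under a strong stability requirement. We are not aware of an earlier version of Nechiporuk's bound that assumes only bounded rounding amplification. For OV, optimality among depth-2 covers is shown in [13], and lower bounds in restricted Boolean models appear in [16].

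**Earlier upper bounds.** Exact OV counting in dimension $d$ takes time about $N\cdot1.1997^d$ [14], improving on [13]. The algorithm for Theorem 2(b) adapts known OV techniques: the random separators of Nederlof and Węgrzycki [12], and a tradeoff between gate count and degree as in [15]. The latter paper reports exponent $1.262480$ for deciding OV at $d=1.5\log N$, which agrees with $e(1.5)$. Our main contribution to Theorem 2 is the matching lower bound.

### 1.2 Key Ideas

1. We split each intermediate linear form into a sparse part and a part with small entries.
2. This splitting does not commute with the operations of the scheme. The defect at each operation, however, is both nearly sparse and small.
3. Defects travel to the outputs exactly as rounding errors do, so stability limits their total effect.
4. If the matrix has no large all-ones submatrix, each defect can account for only a few entries beyond that limit. Many operations are therefore needed.
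5. Random decision patterns of suitable weight produce such matrices inside Background SHAP.

## 2 Woodelf-HD as a Linear Scheme

Fix a consumer $c$ and a background row $b$. For a feature set $S$, let $\chi_l(S)$ indicate that the row equal to $c$ on $S$, and to $b$ elsewhere, reaches leaf $l$. Let $w_l$ be the leaf's weight, and let $S_i$ be the set of features preceding $i$ in a uniformly random order. For background weights $x\in[0,1]^m$, define
$$\phi_{c,i}(x)=\sum_bx_b\sum_lw_l\,\mathbb E\big[\chi_l(S_i\cup\{i\})-\chi_l(S_i)\big],$$
$$\sigma_{c,i}=\sum_b\sum_l|w_l|\,\mathbb E\big[\chi_l(S_i\cup\{i\})+\chi_l(S_i)\big].$$
The inner sums range over leaves whose path tests $i$, and features that no tree tests are ignored. The usual SHAP value is $\phi_{c,i}(\mathbf1)/m$. We call $\sigma_{c,i}$ the *scale* of the output.

Let $A$ and $B$ be the sets of features on which $c$ and $b$, respectively, violate the path to $l$. These are the zero bits of the unique-feature decision patterns in [1]. We have $\chi_l(S)=1$ exactly when $B\subseteq S$ and $A\cap S=\emptyset$. The leaf therefore contributes the following coefficient of $x_b$:
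$$\frac{w_l\,[A\cap B=\emptyset]}{\binom{|A|+|B|}{|A|}}\cdot\begin{cases}1/|B|&i\in B,\\-1/|A|&i\in A\setminus B,\\0&\text{otherwise.}\end{cases}\tag{1}$$

**Definition 1 (Linear scheme).** A linear scheme is an acyclic circuit. Each node is an input $x_b$, a real multiple of an earlier node, or a sum of two earlier nodes. Each required value $y=(c,i)$ has its own output node $o(y)$. The *size* is the number of nodes.

Node $g$ computes a linear form $a_g\cdot x$. Let $\partial_{y,g}$ be the change in output $y$ when 1 is added to the result of $g$. In the standard rounding model [17], each result is multiplied by an arbitrary factor in $[1-\mathsf u,1+\mathsf u]$. The worst resulting error is $\mathsf u\sum_g|\partial_{y,g}|\,|a_g\cdot x|+O(\mathsf u^2)$.

**Definition 2 (Accuracy and amplification).** For $\kappa\ge1$, a $(\zeta,\kappa)$-scheme satisfies, for every output $y$ and every $x\in[0,1]^m$,
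$$|a_{o(y)}\cdot x-\phi_y(x)|\le\zeta\sigma_y,\qquad\sum_g|\partial_{y,g}|\,|a_g\cdot x|\le\kappa\sigma_y.$$

**Definition 3 (Table).** A table stores linear forms $P_j\cdot x$, computed at no cost, and returns $\sum_jQ_{y,j}\,P_j\cdot x$ for output $y$. Each nonzero $Q_{y,j}$ is a lookup. It is a $(\zeta,\kappa)$-table if, for all $y$ and $x\in[0,1]^m$, the answer is within $\zeta\sigma_y$ of $\phi_y(x)$ and $\sum_j|Q_{y,j}|\,|P_j\cdot x|\le\kappa\sigma_y$.

Amplification is easy to bound from above. Replace all constants by their absolute values, and suppose that output $y$ is then at most $\beta\sigma_y$ at $x=\mathbf1$. If every path in the circuit has at most $\ell$ nodes, summing over paths gives
$$\kappa\le\beta\ell.\tag{2}$$

The Strassen-like multiplication of [1] is a pass of additions, a diagonal scaling by signed Shapley weights, and a second pass of additions. Its absolute version computes exactly $\sigma_y$. With balanced summation over rows and leaves, Woodelf-HD is thus a $(0,O(D+\log(mTL)))$-scheme. Its $s$ vectors, kept for all leaves, form a $(0,1)$-table with at most $TLD2^D$ entries. Evaluating (1) for every pair gives a stable scheme of size $O(nmTLD)$.

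## 3 A Size Bound for Stable Schemes

This section concerns an arbitrary 0/1 matrix $M$. Write $N(y)$ for the columns in which row $y$ has a one, and $r_y=|N(y)|$. Definitions 2 and 3 apply with $\phi_y(x)=(Mx)_y$ and $\sigma_y=r_y$.

**Definition 4 (Thin matrix).** For integers $\lambda,\Lambda\ge1$, the matrix $M$ is *$(\lambda,\Lambda)$-thin* if every set of $\lambda$ columns is contained in $N(y)$ for at most $\Lambda$ rows $y$.

For $x$ uniform in $\{0,1\}^m$, Khintchine's inequality gives
$$2\,\mathbb E|a\cdot x|\ge\mathbb E|a\cdot(2x-\mathbf1)|\ge\tfrac12\|a\|_2.$$
Averaging the stability conditions therefore yields, for schemes and tables respectively,
$$\sum_g|\partial_{y,g}|\,\|a_g\|_2\le4\kappa r_y,\qquad\sum_j|Q_{y,j}|\,\|P_j\|_2\le4\kappa r_y.\tag{3}$$

Call a vector *$(k,\rho)$-sparse* if its $\ell_1$ norm outside some set of at most $k$ coordinates is at most $\rho$. A scheme may subtract two nearly equal forms, so nearby forms must be split in nearly the same way.

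**Lemma 1 (Consistent splitting).** *Let $X\subset\mathbb R^m$ be finite with $0\in X=-X$, and let $K\ge2$ be a power of two. There are random odd maps $\mathrm{hi},\mathrm{lo}:X\to\mathbb R^m$ with $\mathrm{hi}(a)+\mathrm{lo}(a)=a$, and random numbers $\rho(a,a')\ge0$, such that for all $a,a'\in X$:*

1. *$\|\mathrm{lo}(a)-\mathrm{lo}(a')\|_\infty\le\rho(a,a')$;*
2. *$\mathrm{hi}(a)-\mathrm{hi}(a')$ is $(8K^3,\rho(a,a'))$-sparse;*
3. *$\mathbb E\,\rho(a,a')\le\Gamma\|a-a'\|_2/K$, where $\Gamma=O(\log(2|X|))$.*

*Proof.* We use the following theorem of Fakcharoenphol, Rao and Talwar [18]. Every finite metric space $X$ has a random nested sequence of partitions $(\mathcal P_j)_{j\in\mathbb Z}$, where the parts of $\mathcal P_j$ have diameter at most $2^j$ and $\mathcal P_j=\{X\}$ for large $j$. The least level $J$ at which two distinct points share a part satisfies $\mathbb E\,2^J\le O(\log(2|X|))\,\mathrm{dist}(a,a')$.

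Apply this to the Euclidean metric, and choose a representative in each part. Let $a^{(j)}$ represent the part of $a$ at level $j$. The increments $a^{(j)}-a^{(j+1)}$ have norm at most $2^{j+1}$, and only finitely many are nonzero. They sum to $a$ minus a vector that does not depend on $a$.

Call an entry of the $j$-th increment *large* if its magnitude exceeds $2^{j+1}/K$. There are at most $K^2$ large entries, of total magnitude at most $K2^{j+1}$. Let $U(a)$ be the sum of the large parts of all increments, and $V(a)$ the sum of the remaining parts.

The increments of $a$ and $a'$ agree at all levels $j\ge J$. Put $\rho_0(a,a')=4\cdot2^J/K$, and $\rho_0(a,a)=0$. Summing over $j<J$ gives $\|V(a)-V(a')\|_\infty\le\rho_0$. In $U(a)-U(a')$, the $2\log K$ levels just below $J$ occupy at most $4K^2\log K\le4K^3$ coordinates. The lower levels have total $\ell_1$ norm at most $2K\cdot2^{J+1}/K^2=\rho_0$.

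Now set $\mathrm{hi}(a)=\frac12(U(a)-U(-a))$ and $\mathrm{lo}(a)=\frac12(V(a)-V(-a))$, and let $\rho(a,a')$ be the average of $\rho_0(a,a')$ and $\rho_0(-a,-a')$. ∎

**Theorem 4.** *Let $M$ be $(\lambda,\Lambda)$-thin with $E\ge1$ ones. Every $(\frac14,\kappa)$-scheme for $M$ has size*
$$s\ \ge\ \frac{E}{\Lambda\,\big(C_0\lambda\kappa\log(2E)\big)^{3\lambda+3}},$$
*where $C_0$ is an absolute constant.*

*Proof.* We may assume $s\le E$. Apply Lemma 1 to $X=\{0\}\cup\{\pm a_g\}$, taking $1\le\Gamma=O(\log(2E))$. Let $K$ be the least power of two with $K\ge32(\lambda+1)\Gamma\kappa$, and put $k=16K^3$.

**Defects.** Give each node a vector $d_g$ and a number $\rho_g$.

- For an input $x_b$, with unit vector $e_b$:
$$d_g=\mathrm{lo}(e_b)=e_b-\mathrm{hi}(e_b),\qquad\rho_g=\rho(e_b,0).$$
- For a multiple $g=\beta u$:
$$d_g=\mathrm{lo}(a_g)-\beta\,\mathrm{lo}(a_u)=\beta\,\mathrm{hi}(a_u)-\mathrm{hi}(a_g),\qquad\rho_g=\rho(a_g,0)+|\beta|\,\rho(a_u,0).$$
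- For a sum $g=u+v$:
$$d_g=\mathrm{lo}(a_g)-\mathrm{lo}(a_u)-\mathrm{lo}(a_v)=\mathrm{hi}(a_u)+\mathrm{hi}(a_v)-\mathrm{hi}(a_g),$$
$$\rho_g=\rho(a_g,0)+\rho(a_u,-a_v).$$

Both maps are odd, so Lemma 1 applies in each case. The first expression for $d_g$ gives $\|d_g\|_\infty\le\rho_g$. The second gives a set $Y_g$ of at most $k$ columns outside which $d_g$ has $\ell_1$ norm at most $\rho_g$.

In each case we also have $\mathbb E\rho_g\le2\Gamma\|a_g\|_2/K$. By (3), we can fix an outcome of the randomness for which
$$\sum_y\sum_g|\partial_{y,g}|\,\rho_g\le\frac{8\Gamma\kappa E}{K}\le\frac{E}{4(\lambda+1)}.\tag{4}$$

The vectors $\mathrm{lo}(a_g)$ are obtained by running the scheme on zero inputs and adding $d_g$ at each node. By linearity,
$$a_{o(y)}=\mathrm{hi}(a_{o(y)})+\sum_g\partial_{y,g}\,d_g.\tag{5}$$

**Deleting entries.** We delete ones of $M$ in two ways.

First, whenever a row has at least $\lambda$ ones in some $Y_g$, delete all its ones in $Y_g$. By thinness, each $g$ affects at most $\Lambda k^\lambda$ rows, and so deletes at most $\Lambda k^{\lambda+1}$ entries.

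Second, $\mathrm{hi}(a_{o(y)})$ is $(k,\rho_{o(y)})$-sparse. Delete the ones of row $y$ in its at most $k$ exceptional columns.

There are at most $s$ rows, so at most $2s\Lambda k^{\lambda+1}$ entries are deleted in all.

**Few entries survive.** Let $x^y$ be the indicator vector of the surviving ones in row $y$. Its support meets each $Y_g$ in fewer than $\lambda$ columns, so $|d_g\cdot x^y|\le\lambda\rho_g$. Also, $|\mathrm{hi}(a_{o(y)})\cdot x^y|\le\rho_{o(y)}$ and $\partial_{y,o(y)}=1$. Accuracy at the input $x^y$, together with (5), gives
$$\|x^y\|_1-\frac{r_y}4\ \le\ a_{o(y)}\cdot x^y\ \le\ (\lambda+1)\sum_g|\partial_{y,g}|\,\rho_g.$$
Summing over $y$ and using (4), at most $E/2$ entries survive. Hence $2s\Lambda k^{\lambda+1}\ge E/2$, which gives the stated bound. ∎

Tables have free preprocessing and need a separate argument.

**Lemma 2.** *Let $M$ be $(\lambda,\Lambda)$-thin with $R$ rows, and suppose that $1024\,t\kappa^2\lambda^2\le r_y\le\bar r$ for every row. Then every $(\frac14,\kappa)$-table for $M$ with at most $t$ lookups per value has at least $R/\big(\Lambda(16\kappa\bar r)^{2\lambda}\big)$ entries.*

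*Proof.* Drop zero entries, and scale the others so that $\|P_j\|_2=1$. Let $Y_j$ be the set of columns where $|P_j|\ge1/(16\kappa\bar r)$. Then $|Y_j|\le(16\kappa\bar r)^2$.

Fix a row $y$. Remove from $N(y)$ every column where some entry read by $y$ has magnitude above $1/(16\kappa\lambda)$. This removes at most $t(16\kappa\lambda)^2\le r_y/4$ columns. Call the remaining set $N'$.

On the indicator vector of $N'$, the table returns at least $r_y/2$. By (3), some entry $j$ read by $y$ has $\sum_{b\in N'}|P_j(b)|\ge1/(8\kappa)$. Columns outside $Y_j$ supply at most $1/(16\kappa)$ of this sum, and each other column supplies at most $1/(16\kappa\lambda)$. So $|N(y)\cap Y_j|\ge\lambda$.

By thinness, a given $j$ has this property for at most $\Lambda|Y_j|^\lambda$ rows. ∎

## 4 Thin Matrices from Decision Trees

**The trees.** Fix an even integer $d$ and an integer $h\ge0$. Each tree begins with a complete binary tree of depth $h$ that tests one *address feature* per level. Below each of its $2^h$ ends we attach a path, giving $G=T2^h$ paths in the ensemble.

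Path $j$ tests its own binary features $(j,0),\dots,(j,d)$ in order. A value 0 leads to a leaf of weight zero, and passing all tests leads to a leaf of weight $w_j$. Each tree has depth $h+d+1$ and $2^h(d+2)$ leaves.

**The rows.** Fix $p,q\le d/2$. Independently for every row and path, draw a uniform $p$-set $A_{c,j}\subseteq[d]$ for consumer $c$, and a uniform $q$-set $B_{b,j}\subseteq[d]$ for background row $b$.

- Consumer $c$ is 0 on $(j,0)$ and on $(j,i)$ for $i\in A_{c,j}$. It is 1 elsewhere.
- Background row $b$ is 0 on the address features and on $(j,i)$ for $i\in B_{b,j}$. It is 1 elsewhere.

Only one nonzero leaf tests feature $(j,0)$. At this leaf, each address test is violated by exactly one of $c$ and $b$, and the sizes of the two violation sets depend only on $j$. By (1), we can choose $w_j$ so that
$$\phi_{c,(j,0)}(x)=\sum_bx_b\,[A_{c,j}\cap B_{b,j}=\emptyset].$$
Let $M$ be this 0/1 matrix, with rows $(c,j)$ and columns $b$. Every consumer violates $(j,0)$, so one of the two terms in the Shapley formula always vanishes. Hence $\sigma_{c,(j,0)}$ is exactly the number of ones in the row. A scheme or table for the SHAP instance thus gives one for $M$ with the same parameters.

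The probability that a random $p$-set lies in a fixed half of $[d]$, and the probability that an entry of $M$ is one, are
$$\theta(p)=\binom{d/2}p\Big/\binom dp,\qquad\pi=\binom{d-p}q\Big/\binom dq.$$
Stirling's formula gives $\theta(p)=2^{-\nu(p/d)d+O(\log d)}$.

**Lemma 3.** *Let $\eta>0$ and $\lambda=\lceil4/\eta\rceil$. Suppose $G\le2^d$ and*
$$\max\{n\theta(p),\ m\theta(q),\ \pi\}\le2^{-\eta d}.$$
*Then $M$ is $(\lambda,\lambda^2)$-thin with probability at least $1-3\cdot2^{-d}$. It has at least $Gnm\pi/2$ ones with probability at least $1-4/(Gnm\pi)$.*

*Proof.* Since $\theta\ge2^{-d}$, we have $n,m\le2^d$. We exclude two events.

The first is that, on some path, some half of $[d]$ contains the sets of $\lambda$ consumers or of $\lambda$ background rows. Its probability is at most $2G2^d2^{-\eta d\lambda}\le2\cdot2^{-2d}$.

For the second, fix $\lambda$ columns, and call a path *active* if one of its rows has ones in all these columns. Paths are active independently, each with probability at most $n\pi^\lambda$. The probability that some $\lambda$ columns have $\lambda$ active paths is at most $m^\lambda(Gn\pi^\lambda)^\lambda\le2^{-d\lambda}$.

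Suppose neither event occurs, and fix $\lambda$ columns. On each path their sets cover more than half of $[d]$. The consumer sets avoiding all of them lie in one half, so there are fewer than $\lambda$ such consumers. Fewer than $\lambda$ paths are active, which proves thinness.

Conditioning on either of its two sets does not change the probability of an entry. The entries are therefore pairwise independent, and Chebyshev's inequality gives the last claim. ∎

## 5 The Lower Bounds

In the first two proofs, $h=0$ and $d$ is the largest even integer below $D$.

**Proof of Theorem 1.** Choose $\alpha<1/2$ with $\nu(\alpha)>1-\varepsilon/4$, and $\beta\in(0,1/2)$ with $H(\beta)\le\varepsilon/2$. Let $p=\lfloor\alpha d\rfloor$ and $q=\lfloor\beta d\rfloor$. Then
$$2^{-\varepsilon d/2}\le\pi\le(1-p/d)^q,\qquad\theta(q)/\pi\le(2-2\alpha)^{-q}.$$
Fix $\eta\in(0,\varepsilon/4]$ so that both upper bounds are at most $2^{-2\eta d}$ for large $d$. Put $\lambda=\lceil4/\eta\rceil$ and $\gamma=\min\{\eta/2,\ \varepsilon/(8\lambda)\}$, and set
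$$r=2^{\gamma d},\qquad n=\lfloor2^{-\eta d}/\theta(p)\rfloor,\qquad m=\lceil r/\pi\rceil.$$
For large $d$ we have $2^{(1-\varepsilon/2)d}\le n\le2^D$, $m\le2^{\varepsilon D}\le n$, and $m\theta(q)\le2r\,2^{-2\eta d}\le2^{-\eta d}$. So Lemma 3 applies.

Each row sum is binomial with mean in $[r,2r]$, and there are at most $2^{2d}$ rows. By Chernoff's bound, some outcome is $(\lambda,\lambda^2)$-thin and has all row sums in $[r/2,4r]$.

Take $\delta=\gamma/(3\lambda+5)$ and $\kappa=2^{\delta D}$. Since $E\ge Tnr/2$, Theorem 4 gives size at least $Tn\,2^{2\delta D}/\mathrm{poly}(D)$. This proves (a).

Lemma 2 applies with $t=2^{\delta D}$, because $3\delta<\gamma$. It gives at least $Tn/\big(\lambda^2(64\kappa r)^{2\lambda}\big)$ entries. As $2\lambda(\gamma+\delta)<\varepsilon/3$, this proves (b). ∎

**Proof of Theorem 2(a).** Let $\alpha=\nu^{-1}(1/\tau)$. Choose $\alpha'\in(\alpha,1/2)$, and set $p=q=\lfloor\alpha'd\rfloor$. Expanding the binomial coefficients gives
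$$\frac{\pi}{\theta(p)^2}=\binom d{d/2}\Big/\binom{d-2p}{d/2-p}=2^{2p+O(\log d)}.$$
Both $N\theta(p)$ and $\pi$ are exponentially small in $d$, because $\nu(\alpha')>\nu(\alpha)$ and $\nu(\alpha')>\alpha'$. Moreover,
$$N^2\pi=2^{(2\alpha'-2\nu(\alpha')+2\nu(\alpha)+o(1))d}.$$
For $\alpha'$ close enough to $\alpha$, this is at least $N^{e(\tau)-\varepsilon/2}$ and tends to infinity. Lemma 3 supplies a thin matrix with at least half this many ones, where $\lambda$ depends only on $\tau$ and $\varepsilon$. Apply Theorem 4 with $\delta=\varepsilon/(12\lambda+12)$. ∎

**Proof of Theorem 3.** Let $p=q=\lceil2\log Z\rceil$ and $d=2C_1p$, where $C_1$ is a large integer. Each of the $p$ factors of $\pi=\prod_{i<p}\big(1-\frac p{d-i}\big)$ lies between $1-1/C_1$ and $1-1/(2C_1)$. Choose $C_1$ so that $\pi\ge Z^{-\varepsilon/2}$.

Let $h$ be the largest integer with $2^h(d+2)\le L$. For a suitable $C$, we have $h\ge0$ and the depth is at most $C\log Z$. Since $\theta(p)\le2^{-p}\le Z^{-2}$, the hypotheses of Lemma 3 hold with $\eta$ depending only on $C_1$. We obtain a thin matrix with at least $Z^{1-\varepsilon/2}/(4d+8)$ ones. Apply Theorem 4 with $\delta=\varepsilon/(12\lambda+12)$. ∎

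## 6 A Matching Algorithm

We now prove Theorem 2(b). Let $\alpha=\nu^{-1}(1/\tau)\ge1/3$. Put $\mu=2/\nu'(\alpha)\in(0,1]$ and $\psi=2\alpha-\mu\nu(\alpha)$. Convexity of $\nu$ gives
$$2\bar\alpha-\mu\nu(\bar\alpha)\le\psi\qquad(0\le\bar\alpha\le\tfrac12).\tag{6}$$
Taking $\bar\alpha=1/2$ shows that $1-\mu\le\psi$.

At a given leaf, group the background rows by $|B|$ and, for each feature $i$, by whether $i\in B$. By (1), it suffices to evaluate $O(D^2)$ families of sums $\sum_bx_b[A_c\cap B_b=\emptyset]$. We compute them without subtraction, with every coefficient correct to a factor $1\pm\zeta$.

**Step 1: Blocks.** Let $k=\lceil\sqrt D\rceil$. Pad the features to $k$ blocks of size $k$, and classify the rows by their set sizes in each block. There are $2^{o(D)}$ pairs of a consumer class and a background class, and we treat each pair separately. Pairs whose sizes add up to more than $k$ in some block contribute nothing.

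**Step 2: Separators.** Consider a block with consumer size $p$ and background size $q$, and put $\bar\alpha=(p+q)/(2k)$. Lemma 4 in the appendix, with rounding and Stirling's formula, gives integers $u,v\ge0$ with $u+v=k-p-q$ and
$$g:=\frac{\binom k{p+u}}{\binom{u+v}u}\le k^{O(1)}2^{2\bar\alpha k},\qquad\Delta:=\frac{\max\{\binom{k-p}u,\binom{k-q}v\}}{\binom{u+v}u}\le k^{O(1)}2^{(2\bar\alpha-\nu(\bar\alpha))k}.$$
A subset $S$ of the block *accepts* a consumer set $A$ if $A\subseteq S$, and accepts a background set $B$ if $B\cap S=\emptyset$. A uniform $(p+u)$-subset accepts both members of a disjoint pair with probability $1/g$. It never accepts both members of an intersecting pair.

Draw a list of $R=\lceil Wg\rceil$ such subsets, where $W=D^2/\zeta^2$. By Chernoff's bound and a union bound over $2^{O(k)}$ events, the following hold with high probability:

- each disjoint pair is accepted $(1\pm\frac{\zeta}{2k})R/g$ times;
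- each single set is accepted at most $4W\Delta$ times.

Fix such a list. By (6),
$$(4W\Delta)^\mu R^{1-\mu}\le D^{O(1)}2^{\psi k}.\tag{7}$$

**Step 3: Two passes.** A *state* at level $j$ consists of one list position for each of the first $j$ blocks, together with a set pattern on the remaining blocks. Start with the weights $x_b$ at level 0. To advance one level, add each state's value into every state obtained by replacing its next block with a separator that accepts it. Keep only reachable states.

Build the same graph from the consumer sets. Pass the level-$k$ values backwards through it, and multiply the results by the product of $g/R$ over the blocks.

**Correctness.** Before scaling, the coefficient of $x_b$ at consumer $c$ counts the tuples of separators that accept both rows. After scaling, it is zero for an intersecting pair and lies in $(1\pm\frac\zeta{2k})^k\subseteq1\pm\zeta$ for a disjoint pair. The absolute coefficients in (1) sum to at most the scale, so the error is at most $\zeta\sigma_y$. With balanced sums, (2) gives the stated $\kappa$.

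**Size.** In either graph, the number of states at level $j$ is at most
$$\min\Big\{N\prod_{i\le j}4W\Delta_i,\ \ 2^{k(k-j)}\prod_{i\le j}R_i\Big\}.$$
Bound this minimum by the geometric mean with weights $\mu$ and $1-\mu$. By (7) and $1-\mu\le\psi$, it is at most
$$N^\mu\,2^{\psi k^2}D^{O(k)}=2^{2\alpha D+o(D)}=N^{e(\tau)+o(1)}.$$
Each state has $2^{o(D)}$ successors. Summing over levels, classes and leaves completes the proof. ∎

## 7 Conclusion

Among numerically stable linear schemes, the step from $3^D$ to $2^D$ taken by Woodelf-HD is the last possible reduction of the base that keeps the cost linear in $m+n$. For $N$ rows on each side, the cost per leaf becomes superlinear by a polynomial factor as soon as $D/\log N$ exceeds 1 by a constant. It approaches quadratic as this ratio grows.

The optimal exponent remains open for exact schemes, and for approximate schemes beyond $D\approx2.178\log N$. The question of [1] for unrestricted algorithms also remains open. By Theorem 1, a positive answer must either leave the linear model or amplify rounding errors by $2^{\Omega(D)}$.

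## Appendix A: Balancing the Separators

Let $\Phi(u,v)=(u+v)\,H\big(\frac u{u+v}\big)$, with $\Phi(0,0)=0$. This is the exponential growth rate of a binomial coefficient. The next lemma shows that unequal set sizes cost no more than equal ones.

**Lemma 4.** *Let $\alpha,\beta,\gamma\ge0$ sum to 1, and put $w=\alpha+\beta$. There are $u,v\ge0$ with $u+v=\gamma$ such that $\Phi(u+\alpha,v+\beta)-\Phi(u,v)\le w$, and such that both*
$$X=\Phi(u,v+\beta)-\Phi(u,v)\quad\text{and}\quad Y=\Phi(u+\alpha,v)-\Phi(u,v)$$
*are at most $w-\nu(w/2)$.*

*Proof.* By symmetry, continuity and compactness, we may assume $\alpha\ge\beta>0$ and $\gamma>0$. Write $u=z\gamma$ and $v=(1-z)\gamma$. Differentiating $\Phi$ gives
$$X=\int_0^\beta\log\Big(1+\frac u{v+s}\Big)ds,\qquad Y=\int_0^\alpha\log\Big(1+\frac v{u+s}\Big)ds.$$
At $z=1/2$ we have $X\le Y$.

When $\alpha=zw$, put $r=z/(1-z)\ge1$ and $\xi=\gamma/(\gamma+s)\le1$. A change of variables gives
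$$X=\int_0^w(1-z)\log(1+\xi r)\,ds,\qquad Y=\int_0^wz\log(1+\xi/r)\,ds.\tag{8}$$
We have $\ln(1+\xi r)\ge r\ln(1+\xi/r)$ for $0\le\xi\le1$. Indeed, the two sides agree at $\xi=0$, and their derivatives in $\xi$ satisfy $r/(1+\xi r)\ge r/(r+\xi)$. Thus $X\ge Y$ at $z=\alpha/w$. Choose $z\in[1/2,\alpha/w]$ with $X=Y$.

Since $u+\alpha\ge z\ge1/2$,
$$\Phi(u+\alpha,v+\beta)-\Phi(u,v)=H(u+\alpha)-\gamma H(z)\le wH(z)\le w.$$

Now hold $u$, $v$ and $w$ fixed, and lower $\alpha$ to $zw$. Along the way $u\ge v$ and $\alpha\ge\beta$, so the derivative of $X+Y$ in $\alpha$ is
$$\log\Big(1+\frac v{u+\alpha}\Big)-\log\Big(1+\frac u{v+\beta}\Big)\le0.$$
Lowering $\alpha$ therefore cannot decrease $X+Y$. At the endpoint (8) applies, and concavity of the logarithm gives
$$X+Y\le\int_0^w\log(1+\xi)\,ds=2\big[\Phi(\tfrac\gamma2,\tfrac12)-\gamma\big]=2\big(w-\nu(w/2)\big).$$
The original $X$ and $Y$ were equal, so each is at most $w-\nu(w/2)$. ∎
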